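# Heuristic Search Algorithms for Planning with Uncertainty and Arbitrary Heuristics

Claude

*Autonomous unpublished manuscript*

## Abstract

Bonet and Geffner showed that the FIND-and-REVISE schema computes an $\epsilon$-consistent value function for a stochastic shortest-path problem in at most $\epsilon^{-1}\sum_s (V^*(s)-h(s))$ iterations, provided that the heuristic $h$ is admissible and monotonic. In this paper, we remove both assumptions. One rule suffices: a value is not lowered while a state with too low a value is greedily reachable from it. With this rule, every FIND procedure and every real-valued heuristic obey a bound that coincides with the original one when $h$ is monotonic, and otherwise grows linearly with the distance from $h$ to monotonicity. A second algorithm adds labels. On models with bounded branching it runs in time $O(N^2+N\delta/\epsilon)$, where $\delta$ is the largest error in $h$ and $N$ counts the states reachable through nearly optimal actions. For admissible heuristics it also meets the original time bound. Finally, we show that without the rule the schema can take exponentially many iterations on an acyclic, unit-cost model with an admissible heuristic, and that our additional term is necessary for algorithms that update only inconsistent states.

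## 1 Introduction

Algorithms like RTDP [Barto *et al.*, 1995], LAO\* [Hansen and Zilberstein, 2001] and HDP [Bonet and Geffner, 2003] use an initial state and a heuristic $h$ to solve Markov Decision Processes while ignoring much of the state space. Their common core is the FIND-and-REVISE schema of Bonet and Geffner [2003], which repeatedly updates a greedily reachable state whose Bellman residual exceeds $\epsilon$. The main result about the schema, Theorem 2 of that paper, is that it stops within

$$\epsilon^{-1}\sum_{s\in S}\big(V^*(s)-h(s)\big) \tag{1}$$

iterations of $O(|S|)$ time each, when $h$ is admissible and monotonic. The argument is that values only go up and cannot pass the optimal costs $V^*$.

Many useful heuristics lack these properties. Examples are learned value functions, weighted heuristics, and values left over from solving a slightly different model. Values then move in both directions, and (1) can fail badly. We give a five-state model, with an admissible heuristic that is wrong at a single state, on which (1) equals 2 and HDP takes as many iterations as we please.

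We introduce and analyze two algorithms that accept any heuristic. The first is FIND-and-REVISE with a modified REVISE step, which still makes one ordinary Bellman update in the greedy graph. It stops within

$$\epsilon^{-1}\sum_{s\in S_h}\big(V^*(s)-h(s)+\omega+\mu\big) \tag{2}$$

iterations. Here $\omega$ is the largest overestimate made by $h$, $\mu$ is the distance from $h$ to a monotonic function below it, and $S_h\subseteq S$ holds the states reachable through nearly optimal actions. Under the original assumptions $\omega=\mu=0$, and (1) is recovered with the same constant.

The second algorithm, RLDP, uses labels to avoid most of the searching. With bounded branching it takes time $O(N^2+N\delta/\epsilon)$, where $N=|S_h|$ and $\delta=\max_s|V^*(s)-h(s)|$. For comparison, the original analysis gives $O(|S|^2\delta/\epsilon)$ when all errors are of order $\delta$. For admissible heuristics, monotonic or not, the bound for RLDP is never worse than the original one by more than a constant factor.

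We also bound the cost of the resulting policies, and prove lower bounds that account for the change to REVISE and for the new term in (2).

## 2 Preliminaries

### 2.1 Model

We use the stochastic shortest-path models of [Bonet and Geffner, 2003]. A model has a finite set $S$ of fully observable states, an initial state $s_0$, and a set $G$ of absorbing, cost-free goals. Every other state $s$ has a finite set of actions $A(s)$, with costs $c(a,s)\ge c_{\min}>0$ and transition probabilities $P_a(s'|s)$. A goal can be reached with positive probability from every state.

The *outcomes* of $a$ in $s$ are the states $s'$ with $P_a(s'|s)>0$, and $s$ is a *parent* of each of them. A model has *bounded branching* if the numbers of actions per state and outcomes per action are bounded by a constant. We assume this for running times only, where arithmetic operations and table lookups have unit cost.

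We write $V^\pi$ for the expected cost of a policy $\pi$. The optimal cost $V^*$ is finite, and it is attained by a policy $\pi^*$ that reaches a goal with probability one [Bertsekas and Tsitsiklis, 1991]. We fix one such policy and call the states it can reach from $s_0$ *relevant*.

### 2.2 Dynamic Programming

A *value function* is any $V:S\to\mathbb R$ that vanishes on $G$. For $s\notin G$, let

$$Q_V(a,s)=c(a,s)+\sum_{s'}P_a(s'|s)V(s'),\qquad TV(s)=\min_{a\in A(s)}Q_V(a,s),$$

and let $TV=0$ on $G$. Then $TV^*=V^*$. An *update* at $s$ is the assignment $V(s):=TV(s)$. For every constant $b\ge 0$,

$$V\le W+b \quad\text{implies}\quad Q_V\le Q_W+b \ \text{ and }\ TV\le TW+b. \tag{3}$$

Thus the relation $V\le W+b$ survives when both functions are updated at the same state.

The *greedy action* $\pi_V(s)$ minimizes $Q_V(a,s)$, with ties broken by a fixed order. The *greedy graph* $G_V(s)$ consists of the states reachable from $s$ under $\pi_V$, including $s$. We write $G_V$ for $G_V(s_0)$.

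We distinguish two ways of having a residual $|V(s)-TV(s)|$ above $\epsilon$. A state $s$ is

- *low* if $V(s)<TV(s)-\epsilon$, and
- *high* if $V(s)>TV(s)+\epsilon$.

Updating a low state *raises* it, and updating a high state *lowers* it, in both cases by more than $\epsilon$. Low and high states are called *inconsistent*. The task is to compute an *$\epsilon$-consistent* value function, that is, one with no inconsistent state in $G_V$.

### 2.3 Heuristics

A value function $W$ is *admissible* if $W\le V^*$, and *monotonic* if $W\le TW$. By (3), updating a monotonic function does not decrease it and leaves it monotonic.

From now on, $h$ is an arbitrary value function. We measure it by

$$\Delta=\max_s\,(V^*(s)-h(s)),\qquad \omega=\max_s\,(h(s)-V^*(s)),\qquad \delta=\max\{\Delta,\omega\},$$

$$\mu=\min\{\,b\ge0 : W\le h\le W+b \text{ for some monotonic } W\,\}.$$

These numbers are non-negative, since $h=V^*$ on goals. The heuristic is admissible iff $\omega=0$, and monotonic iff $\mu=0$. The function equal to $V^*-\Delta$ outside $G$ is monotonic by (3), so

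$$\mu\le\Delta+\omega. \tag{4}$$

Finally, let $S_h$ be the set of states reachable from $s_0$ through actions with $Q_{V^*}(a,s)\le V^*(s)+\Delta+\omega$, and let $N=|S_h|$. The algorithms do not need to know any of these quantities.

**Lemma 1** *Let $V_0=h,V_1,V_2,\dots$ result from any sequence of updates. Then*

*a) $V^*-\Delta\le V_t\le V^*+\omega$ for all $t$;*

*b) $V_t(s)-V_{t'}(s)\le\mu$ for all $s$ and all $t\le t'$;*

*c) every state reachable from $s_0$ through actions that are greedy at some time belongs to $S_h$.*

*Proof.* Updates do not change $V^*$, so (a) follows from (3).

For (b), take a monotonic $W_0$ with $W_0\le h\le W_0+\mu$, and apply the same updates to it. The resulting functions $W_t$ are non-decreasing in $t$, and $W_t\le V_t\le W_t+\mu$ by (3). Hence $V_t\le W_t+\mu\le W_{t'}+\mu\le V_{t'}+\mu$.

For (c), let $a$ be greedy in $s$ for $V_t$. Then (a) and (3) give

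$$Q_{V^*}(a,s)-\Delta\le Q_{V_t}(a,s)=TV_t(s)\le V^*(s)+\omega. \qquad\square$$

Lemma 1 confines each value to an interval. It does not limit the number of times that the value crosses this interval.

## 3 Safe Find-and-Revise

Alg. 1 shows the modified schema. FIND may be any procedure that returns an inconsistent state of $G_V$ whenever there is one. The change is that REVISE looks for a low state beneath a high state before it agrees to lower it.

```
V := h
while FIND returns an inconsistent state s in G_V do
    // REVISE
    if s is high and G_V(s) contains a low state x then
        update x
    else
        update s
return V
```
**Algorithm 1:** Safe FIND-and-REVISE.

If $h$ is monotonic, no state is ever high, and Alg. 1 is the original schema. It also coincides with the original schema, for any $h$, if FIND returns a low state whenever $G_V$ contains one.

The test in REVISE inspects only the current greedy graph, which may later change completely. We show that its effect is nevertheless permanent. Call a set $Z\supseteq G$ *sealed* for $V$ if every $s\in Z\setminus G$ has a *witness*: an action $a$ whose outcomes all lie in $Z$ and for which

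$$Q_V(a,s)\le V(s)+\epsilon.$$

The witness need not be the greedy action.

**Lemma 2** *Let $Z$ be sealed for $V$. Then no state of $Z$ is low. Moreover, $Z$ remains sealed after each of the following operations:*

*a) adding a set $X$ of states, none of them low, whose greedy outcomes all lie in $X\cup Z$;*

*b) updating a state outside $Z$;*

*c) lowering a state of $Z$ whose greedy outcomes all lie in $Z$.*

*Proof.* If $a$ is a witness for $s$, then $TV(s)\le Q_V(a,s)\le V(s)+\epsilon$, so $s$ is not low.

In (a), the greedy actions are witnesses for the new states. In (b), no value that appears in a witness inequality changes.

In (c), let $s$ be the state lowered and $a$ its greedy action before the update. No $Q$-value increases, so all other states keep their witnesses. The new value of $s$ equals the old $Q_V(a,s)$, which is at least the new $Q_V(a,s)$. Thus $a$ is a witness for $s$. $\square$

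**Theorem 1 (Convergence)** *For every model, every heuristic $h$, every $\epsilon>0$ and every FIND procedure, Alg. 1 returns an $\epsilon$-consistent value function. No state is raised after it has been lowered. Only states of $S_h$ are updated, and each such state $s$ is raised at most $(V^*(s)-h(s)+\omega)/\epsilon$ times and lowered at most $\mu/\epsilon$ times. In particular, the number of iterations is at most*

$$\epsilon^{-1}\sum_{s\in S_h}\big(V^*(s)-h(s)+\omega+\mu\big).$$

*With bounded branching and a depth-first FIND, each iteration takes $O(N)$ time.*

*Proof.* For the analysis, keep a set $Z$ that starts as $G$, and add $G_V(s)$ to it just before a state $s$ is lowered. We claim that $Z$ is always sealed.

When $s$ is about to be lowered, $G_V(s)$ contains no low state and is closed under greedy outcomes. So the addition is covered by Lemma 2(a), and the update by Lemma 2(c). Every other update is made at a low state. That state is outside $Z$ by Lemma 2, so part (b) applies. This proves the claim.

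A state that has been lowered stays in $Z$, and therefore it is never low again. Hence all the raises of a state $s$ precede all its lowerings. The raises start from $h(s)$ and cannot pass $V^*(s)+\omega$, by Lemma 1(a). The lowerings add up to at most $\mu$, by Lemma 1(b). Each of these changes exceeds $\epsilon$, which gives the two counts.

Each iteration updates one state of $G_V$, and $G_V\subseteq S_h$ by Lemma 1(c). So the loop stops within the stated number of iterations, and then $G_V$ has no inconsistent state. An iteration consists of at most two traversals within $G_V$ and one update. $\square$

The proof still works if REVISE makes additional updates that do not decrease any value, provided they are made outside $Z$. Only the updates of Alg. 1 are then counted. For monotonic $h$ we have $Z=G$ throughout, and this condition restricts nothing. The iteration bound of Bonet and Geffner is thus a special case in its full generality.

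We turn to the quality of the result. Here only the overestimates at relevant states matter. Let $b$ be the largest value of $h-V^*$ on these states, so that $0\le b\le\omega$.

**Theorem 2 (Optimality)** *Let $V$ be an $\epsilon$-consistent function obtained from $h$ by updates, let $\pi=\pi_V$, and suppose that $\eta=\epsilon/c_{\min}<1$. Let $q$ be the probability that $\pi^*$, started at $s_0$, visits a non-goal state outside $G_V$. Then $\pi$ reaches a goal from $s_0$ with probability one, and*

$$(1-\eta)\,V^\pi(s_0)\le V(s_0)\le V^*(s_0)+\min\{\,b,\ \eta V^*(s_0)+qb\,\}.$$

*If $b=0$, then for all sufficiently small $\epsilon$ the policy $\pi$ is optimal from $s_0$, and $|V-V^*|\le\eta V^*$ on $G_V$.*

*Proof.* For a non-goal state $s$ in $G_V$ and $a=\pi(s)$, consistency gives

$$(1-\eta)\,c(a,s)\le V(s)-\sum_{s'}P_a(s'|s)V(s')\le(1+\eta)\,c(a,s).$$

Sum these inequalities in expectation over $t$ steps of $\pi$. The middle terms telescope to a quantity that is bounded independently of $t$. So the expected cost of $\pi$ is finite, and a goal is reached with probability one. Letting $t\to\infty$,

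$$(1-\eta)V^\pi\le V\le(1+\eta)V^\pi \quad\text{on } G_V. \tag{5}$$

Next, $V\le V^*+b$ on the relevant states. This holds for $h$. An update at a relevant state $s$ preserves it, because the new value is at most $Q_V(\pi^*(s),s)$ and the outcomes of $\pi^*(s)$ are relevant. This gives the first term in the minimum.

For the second term, follow $\pi^*$ from $s_0$ until the first state $s_\tau$ that is a goal or lies outside $G_V$. Every earlier state $s$ satisfies $V(s)\le Q_V(\pi^*(s),s)+\eta\,c(\pi^*(s),s)$. If $C$ is the cost incurred before $s_\tau$, then

$$V(s_0)\le(1+\eta)\,\mathbb E[C]+\mathbb E[V(s_\tau)]\le(1+\eta)\,\mathbb E[C]+\mathbb E[V^*(s_\tau)]+qb.$$

The claim follows from $\mathbb E[C]+\mathbb E[V^*(s_\tau)]=V^*(s_0)$.

If $b=0$, then $V^\pi(s_0)\le V^*(s_0)/(1-\eta)$. There are finitely many policies, so for small $\eta$ this forces $V^\pi(s_0)=V^*(s_0)$. Then $V^\pi=V^*$ on all states that $\pi$ can reach, and (5) completes the proof. $\square$

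Bonet and Geffner suggest handling non-monotonic heuristics by taking the maximum of $V(s)$ and $TV(s)$. This rule never lowers a high state, so in general it does not produce an $\epsilon$-consistent function. It does suffice for the bound with $b$ in Theorem 2, but not for the bound with $qb$, and the difference can be arbitrarily large.

For an example, let $s_0$ lead to $y$ or $z$ with equal probability. Let $y$ lead to the goal, and let $z$ lead either to $y$ or to the goal. The action from $z$ to the goal costs $M>2$, all others cost 1, and $h(y)=M$. If values are never lowered, $z$ takes the expensive action, and the policy costs $(M+3)/2$. The optimal cost is $5/2$. As $q=0$, Alg. 1 comes within a factor $(1+\eta)/(1-\eta)$ of it, whatever $M$ is.

## 4 Labeling

Alg. 1 may traverse the greedy graph for every single update. HDP saves work by labeling states as solved, but those labels rely on the fact that non-greedy actions never become cheaper. Once values can decrease, this is no longer true. Membership in a sealed set, on the other hand, is permanent, and we use it as a label.

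The resulting algorithm, RLDP (for raise-and-lower dynamic programming), is shown in Alg. 2. It keeps the sealed set $Z$ explicitly and never searches inside it. It also marks a state as *active* the first time that it is found to be low, and afterwards raises it whenever one of its successors makes this necessary.

To support these steps, a state that becomes active or sealed is entered in the parent lists of all its outcomes. Goals are treated as members of $Z$ without being enumerated.

```
RLDP
    V := h;  Z := G;  queue := empty
    while s0 is not in Z do SEAL(s0)
    while queue is not empty do
        remove a state s from queue
        if the greedy action in s has an outcome s' not in Z then
            SEAL(s');  add s to queue
        else if s is high then
            update s;  add the parents of s that are in Z to queue
    return V

SEAL(s)
    search G_V(s) depth-first, without entering Z
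    if a low state x is met then
        abandon the search;  RAISE(x)
    else
        add all the states visited to Z and to queue

RAISE(x)
    mark x as active;  list := {x}
    while list is not empty do
        remove a state y from list
        if y is low then
            update y;  add the active parents of y to list
```
**Algorithm 2:** RLDP.

Unlike Alg. 1, RLDP may update states that have dropped out of $G_V$. If $h$ is not monotonic, it may also search from them. It never leaves $S_h$, however. Let

$$K=\big|\{s\in S_h: V^*(s)-h(s)+\omega>\epsilon\}\big|\le N.$$

**Theorem 3 (Correctness and Complexity)** *For every model, heuristic $h$ and $\epsilon>0$, RLDP returns an $\epsilon$-consistent value function and updates only states of $S_h$. With bounded branching, it runs in time*

$$O\big(N\,(1+K+\delta/\epsilon)\big).$$

*This is $O(N^2+N\delta/\epsilon)$ for every $h$. If $h$ is admissible, it is also $O\big(N+N\epsilon^{-1}\sum_{s\in S}(V^*(s)-h(s))\big)$.*

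*Proof.* Every state that is searched or updated is reached from $s_0$ through actions that were greedy at some time. It therefore lies in $S_h$, by Lemma 1(c).

The set $Z$ is always sealed. Additions to it satisfy Lemma 2(a). Raises are made at low states, which are outside $Z$, and lowerings satisfy Lemma 2(c). As in Theorem 1, it follows that no state is raised after being lowered. So each state is updated at most $(\Delta+\omega+\mu)/\epsilon\le4\delta/\epsilon$ times, and at most $K$ states are ever raised.

We need two invariants.

1. *Outside RAISE, no active state is low.* A lowering makes no state low. A raise can make only the parents of the raised state low, and RAISE lists all those that are active.

2. *Between passes of the second loop, every non-goal state of $Z$ that is not in the queue is not high, and has all its greedy outcomes in $Z$.* States enter the queue when they are sealed. A state removed from the queue is put back, or has both properties, or is lowered. After a lowering, only parents of the lowered state can lack the properties, and those in $Z$ are queued. Now consider a raise, which happens outside $Z$. For a state with both properties, the greedy action keeps its $Q$-value while the other $Q$-values can only grow. Since ties are broken by a fixed order, the greedy action and the residual are unchanged.

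On termination, $s_0\in Z$ and the queue is empty. By the second invariant, $G_V\subseteq Z$ and no state of $Z$ is high. No state of $Z$ is low either, so $V$ is $\epsilon$-consistent.

It remains to count the work. By the first invariant, every abandoned search ends at a state that is not yet active, and this state is then raised. So there are at most $K$ abandoned searches, each taking $O(N)$ time. A completed search seals all the states it visits, and it visits at least one. So there are at most $N$ completed searches, taking $O(N)$ time in all.

An update at $s$ takes constant time plus the length of the parent list of $s$. These lists have total length $O(N)$, so all the updates together take $O(N\delta/\epsilon)$ time. Every removal from the queue or the list takes constant time apart from the work just counted. It can be charged to the update, sealing or call to SEAL that caused the insertion. This proves termination and the time bound.

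If $h$ is admissible, then $\omega=0$ and $\delta=\Delta$. Both $K$ and $\delta/\epsilon$ are then at most $\epsilon^{-1}\sum_{s\in S}(V^*(s)-h(s))$. $\square$

Theorem 2 applies to the output of RLDP without change.

## 5 Lower Bounds

All the heuristics in this section are admissible and non-negative, and all actions have unit cost. The difficulties are thus due to the lack of monotonicity alone.

We start with HDP itself. Recall that HDP searches the greedy graph depth-first from $s_0$. It updates an inconsistent state without descending from it. From a consistent state it searches all the greedy outcomes, and then updates that state if some update was made below it. We read the disjunction in the published code as evaluating every recursive call.

**Theorem 4 (HDP)** *For every $m$, there is a model with five states and an admissible heuristic with $\sum_s(V^*(s)-h(s))=1$ on which HDP, with $\epsilon=1/2$, makes at least $m$ searches. Alg. 1 makes at most 12 iterations on this model.*

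*Proof.* Each non-goal state has one action. The state $s_0$ leads to $x$, $y$ and $z$ with equal probability, and they are searched in this order. These three states form a cycle $x\to y\to z\to x$. Each moves to the next with probability $\gamma=1-p$, and to the goal with probability $p\le 1/6$. Let $h=V^*$, except that $h(y)=V^*(y)-1$.

Write $e=V^*-V$. An update at a state of the cycle sets its error to $\gamma$ times the error of the next state. Suppose that $(e(x),e(y),e(z))=(0,t,0)$. Two rounds of updates in the order $x,y,z$ give

$$(0,t,0)\ \to\ (\gamma t,\,0,\,\gamma^2t)\ \to\ (0,\gamma^3t,0),$$

and each of the six updates has residual at least $\gamma^3t$.

The residual of $s_0$ is $1/3$ at first, and it is 0 after each search that makes an update. Hence HDP performs exactly these two rounds, one per search, as long as $\gamma^3t>1/2$. Initially $t=1$, and $\gamma^{3j}\ge1-3jp>1/2$ for $j<1/(6p)$. So HDP makes at least $1/(3p)-2$ searches, and we take $p$ small.

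The bound for Alg. 1 follows from Theorem 1, with $\omega=0$, $\mu\le1$ and $N=5$. $\square$

Cycles are not essential to the failure. Nor can it be avoided by always choosing a largest residual, or by limiting the test in Alg. 1 to a fixed depth.

**Theorem 5 (Limited Lookahead)** *For all integers $d\ge0$ and $k\ge1$, there is an acyclic model with $k(2d+5)+2$ states and an admissible heuristic with $\sum_s(V^*(s)-h(s))=d+2$ on which the original schema, with $\epsilon=1/2$ and one update per iteration, has a run of at least $2^{k-1}$ iterations. In these iterations, FIND always returns a state of largest residual, and no state is lowered while a low state lies within $d$ greedy steps of it.*

*Proof.* Let $\ell=d+2$, and let $x_0$ be the goal. Layer $i$, for $1\le i\le k$, consists of a state $x_i$ and two chains $A_i$ and $B_i$ of $\ell$ states each. The first state of each chain leads to $x_{i-1}$, and every later state leads to the one before it. The state $x_i$ has two actions, which lead to the last states of the two chains. Both are optimal. The state $s_0$ has one action, which leads to all the states in the layers with equal probability. All these states are therefore always in $G_V$.

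Throughout the iterations that we exhibit, each state is either *marked*, with value $V^*-1$, or *unmarked*, with value $V^*$. The heuristic marks exactly the chain $A_1$. A state in a layer is high iff it is unmarked and has a marked successor. It is low iff it is marked and has no marked successor. In both cases its residual is 1, and an update switches its mark. No residual exceeds 1, and we leave $s_0$ alone.

We prove the following claim by downward induction on $i$. *Suppose that one chain $C$ of layer $i$ is entirely marked. Suppose also that the last state of the other chain, the states $x_{i-1}$ and $x_i$, and all the higher layers are unmarked. Then there is a sequence of at least $2^{k-i}$ permitted updates whose net effect is to unmark $C$.*

For $i=k$, we unmark $C$ from its first state to its last. For $i<k$, we proceed as follows.

1. Mark $x_i$. Then, going from first to last, mark all of $A_{i+1}$, and all of $B_{i+1}$ except its last state.
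2. Unmark $C$ from first to last, and then unmark $x_i$.
3. Apply the claim to $A_{i+1}$.
4. Mark the last state of $B_{i+1}$, and apply the claim to $B_{i+1}$.

Each state is inconsistent when it is updated, and the hypotheses of the claim hold in steps 3 and 4. The net effect is to unmark $C$, and the number of updates is at least $2\cdot2^{k-i-1}$.

States are lowered only in steps 1 and 4. In step 1, the greedy path from the lowered state passes through $x_i$ and down $C$. Its first low state is the first state of $C$, at distance at least $\ell$. In step 4, the first low state on the greedy path is the first state of $B_{i+1}$, at distance $\ell-1$. Both distances exceed $d$.

The theorem is the case $i=1$. $\square$

On these models, Alg. 1 makes $O(|S|)$ iterations, by Theorem 1.

One might still hope that a better order of updates would restore (1) for all admissible heuristics. This is impossible if only inconsistent states are updated.

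**Theorem 6 (Tightness)** *For all integers $n\ge1$ and $r\ge4$ and all $\epsilon\in(0,1]$, there is a model with $N=n+3$ states and an admissible heuristic with $\sum_s(V^*(s)-h(s))=r\epsilon$ and $\mu\le r\epsilon$, such that every sequence of updates at inconsistent states that ends in an $\epsilon$-consistent function has length at least $3nr/16$.*

*Proof.* Each non-goal state has one action. The state $s_0$ leads to $x_1,\dots,x_n$ with equal probability. Each $x_j$ moves to $y$ with probability $4/r$ and otherwise stays in place. The state $y$ moves to the goal with probability $1/r$ and otherwise stays in place. Let $h=V^*$, except that $h(y)=V^*(y)-r\epsilon$. Then $\mu\le r\epsilon$ by (4).

The residual of $y$ is exactly $\epsilon$, so $y$ is never updated. The residual of $x_j$ starts at $4\epsilon$. It is multiplied by $1-4/r$ at each update of $x_j$, and is not affected by other updates. After $m$ such updates it is at least $4\epsilon(1-4m/r)$, which exceeds $\epsilon$ unless $m\ge3r/16$. Every $x_j$ is in the greedy graph, so the bound follows. $\square$

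Here (1) equals $r$, while (2) is at most $(n+4)r$. The term $N\mu/\epsilon$ in Theorem 1 is therefore tight up to a constant factor, for every choice of FIND. So is the term $N\delta/\epsilon$ in Theorem 3.

The large fan-out of $s_0$ in the last two constructions is only a convenience. It can be replaced by a binary tree of single-action states on which $h=V^*$, which at most doubles the number of states.

## 6 Other Models

The proofs of Lemmas 1 and 2 and of Theorems 1 and 3 use only three facts about the model:

- $Q_V(a,s)$ depends only on the values of a fixed set of outcomes;
- property (3) holds;
- $V^*$ is a finite solution of $TV^*=V^*$.

These results therefore hold whenever the three facts do, with the time bounds assuming that a $Q$-value takes constant time to evaluate. This covers discounted problems. Whenever a finite solution exists, it also covers costs of any sign, and models in which an adversary picks the outcome or its distribution. Theorem 2 is not included in this extension, as it uses positive costs and expectations.

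## 7 Related Work

The schema, the bound (1), and the idea of labeling come from [Bonet and Geffner, 2003]. The learning depth-first search algorithms of [Bonet and Geffner, 2006] are also analyzed for admissible and monotonic heuristics. Planners such as mGPT [Bonet and Geffner, 2005] run related algorithms with inadmissible heuristics. CG-iLAO\* [Schmalz and Trevizan, 2024] has to deal with decreasing values for a different reason, since it adds actions lazily. We know of no earlier bound like (2) for FIND-and-REVISE with arbitrary heuristics.

Asynchronous value iteration converges from any starting point if all states are updated infinitely often [Bertsekas and Tsitsiklis, 1989]. This says nothing about the number of updates, which Theorem 5 shows can be exponential. Rates are known for methods that sweep the whole space [Bonet, 2007]. In particular, anchored iterations reach residual $\epsilon$ from any start in $O(\delta/\epsilon)$ sweeps [Sabach and Shtern, 2017; Lee and Ryu, 2023]. Restarting such a method after each of up to $N$ expansions, in the manner of LAO\*, gives a bound of $O(N^2\delta/\epsilon)$, against $O(N^2+N\delta/\epsilon)$ for RLDP. Methods based on linear programming depend only logarithmically on $1/\epsilon$, but take the entire model as input [van den Brand *et al.*, 2021]. We claim no improvement over global methods when $N$ is comparable to $|S|$.

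The closest precedent for our upper bounds is in deterministic replanning. D\* distinguishes states to be raised from states to be lowered [Stentz, 1994]. The algorithms of Ramalingam and Reps [1996] and Koenig *et al.* [2004] process each state at most twice, once in each direction. They obtain this from a Dijkstra-like ordering, which is not available for general stochastic models with cycles. Sealed sets play its role here. The propagation of changes through parent lists is as in prioritized sweeping [Moore and Atkeson, 1993].

Theorem 5 is a counterpart of the exponential lower bound for A\* with inconsistent heuristics [Martelli, 1977]. That bound needs exponentially large costs [Felner *et al.*, 2011], whereas ours uses unit costs. The doubling of a pulse along two paths with different delays is a familiar source of glitches in asynchronous circuits. The rule that takes the maximum of $V$ and $TV$ corresponds to pathmax [Mérő, 1984].

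Theorem 2 adapts standard arguments. See [Harris, 1974] for bounded overestimates, [Hansen and Zilberstein, 2001] for weighted heuristics, and [Hansen, 2011] for bounds on policy loss in terms of residuals.

## 8 Summary

We have extended the convergence theorem for FIND-and-REVISE to arbitrary heuristics. If a state is lowered only when no low state lies beneath it, then every value first rises and then falls. The original iteration bound holds with an additional term that vanishes for monotonic heuristics, and this term is tight for algorithms that update only inconsistent states. Without the rule, or with a version of it limited to a fixed depth, the schema can take exponentially many iterations. On models with bounded branching, the labeled algorithm RLDP takes $O(N^2+N\delta/\epsilon)$ time for every heuristic, and retains the original time bound under admissibility alone. The results are analytical, and the practical performance of the two algorithms remains to be evaluated.
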